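# Optimal Adaptive UFH Reception Against a Jammer That Signs Its Own Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In adaptive uncoordinated frequency hopping (UFH), a receiver listens on $k$ of $n$ channels and learns by rewarding the channels on which packets verify. When the verification key travels inside the packet, a jammer can sign packets of its own and earn these rewards. We ask how many genuine packets a receiver can secure if it cannot tell which key is genuine.

Let $X$ be the number of genuine packets on the best $k$ fixed channels in $T$ timeslots, and let $F$ be the number of forged packets. We give a receiver that knows neither number and, with probability $1-\delta$, collects at least
$$\frac{X^2}{X+F}-O\Big(\sqrt{knT\ln(nT/\delta)}\Big)$$
genuine packets against any adaptive jammer with any number of keys. If $F/X$ is known, the leading term improves to $\max_m(2mX-F)/(m(m+1))$, with $m$ ranging over the positive integers. This is optimal when there are enough channels and transmitting radios.

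More generally, we characterize the sets of guarantees linear in $X$ and $F$ that can hold together for all $n$ and $k$. It follows that the largest fraction of the optimum that can be guaranteed for all $n$, $k$ and $F/X$ is $0.916$, to three decimals. With an ideal erasure code, the bounds give a threshold for delivering a message by a deadline.

## I. INTRODUCTION

UFH lets two nodes communicate under jamming without a pre-shared secret. They hop independently, and a packet gets through when they meet on an unjammed channel [2], [3]. Wang, Xu, Ren and Li [1] made the receiver adaptive. They treat channel selection as a multi-armed bandit (MAB) problem, in which a channel yields gain 1 when it delivers a packet that passes verification. Their receiver is within $O(k\sqrt{Tn\ln n})$ packets of the best fixed set of channels.

In that protocol, each message is signed under a fresh public key carried in its packets. The signature links the fragments of a message, while authentication of its origin is left to the application layer. A jammer can therefore generate a key pair and send packets that verify. Insertion is set aside in [1] because linking keeps foreign fragments out of the reconstructed message. But inserted packets also train the receiver, which can be drawn away from the sender without any attempt to hit the sender's packets.

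This paper asks what an adaptive receiver can guarantee under such an attack. It sees the key of each packet it receives, but it does not know which key matters. It must therefore do well for every key at once, although the jammer may introduce and abandon keys at will. Our contributions are as follows.

- We give a polynomial-time receiver that collects $X^2/(X+F)$ genuine packets, up to $\tilde O(\sqrt{knT})$. For $F=0$ this is the usual regret guarantee. It remains a constant fraction of $X$ when $F$ is any constant multiple of $X$.
- We determine the optimal leading term for known $X$ and $F$. With $m=\max\{1,\lceil F/X\rceil\}$, it is $(2mX-F)/(m(m+1))$. The matching attack uses $(m+1)k$ channels, $k$ sender radios and $mk$ jammer radios. In particular, for $F\le X$ each forged packet costs exactly half a genuine one.
- We characterize the sets of linear guarantees that are attainable together for all $n$ and $k$, with no limit on transmitting radios. This determines the price of not knowing $F/X$.
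- We derive upper and lower bounds on message delivery with an ideal erasure code, which match in the leading term under the conditions of the attack above.

Section II sets up the problem and Section III reviews earlier work. Section IV presents the receiver, and Section V analyzes its optimality and delivery time. Section VI tabulates the guarantees and Section VII concludes.

## II. PROBLEM FORMULATION

### A. System Model

As in [1], time is slotted, there are $n$ orthogonal channels, and there is no feedback and no shared secret. In each timeslot the sender transmits on at most $k_s$ channels and the receiver listens on $k=k_r\le n$ channels.

Each packet carries a public key and a signature under that key. We let the signature cover the timeslot number, so that replayed packets fail verification. The sender uses one key $c^*$, the *genuine* key, which the receiver does not know.

Packets cannot be authenticated individually. Section V-D allows the receiver to authenticate a message once it has decoded it.

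### B. Attack Model

In each timeslot the jammer transmits on at most $k_j$ channels. On each of them it may send noise or a packet signed under a key of its own. Colliding transmissions are lost.

Let $\sigma_t(f)$ be the key of the valid packet on channel $f$ in timeslot $t$, or $\bot$ if there is none. We call the process generating $\sigma_1,\dots,\sigma_T$ the *environment*. The receiver draws a set $I_t$ of $k$ channels and observes $\sigma_t(f)$ for $f\in I_t$.

An *adaptive* environment may depend on the entire past, including $I_1,\dots,I_{t-1}$, but not on the receiver's current draw. An *oblivious* environment does not depend on the receiver's actions. Our algorithm works against adaptive environments with any $k_s$ and $k_j$. Our impossibility results use only oblivious ones.

### C. Adaptive Hopping Under Forgery: the Problem Formulation

Table I lists the counts used throughout. We omit the argument $c$ when $c=c^*$. Note that $X_t\le kt$, $F_t\le k_jt$ and $X_t+F_t\le nt$.

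**TABLE I. Notation, with all counts taken over timeslots $1,\dots,t$**

| Symbol | Definition |
|---|---|
| $G_t(c,f)$ | valid packets with key $c$ on channel $f$ |
| $X_t(c)$ | static optimum for $c$: the sum of the $k$ largest $G_t(c,f)$ |
| $F_t(c)$ | valid packets with keys other than $c$, on all channels |
| $N_t(c)$ | packets with key $c$ collected by the receiver |

Low regret with respect to verified packets is actively harmful in this model.

*Proposition 1:* Let the sender choose $k_s\le n/3$ channels uniformly at random in each timeslot, and let the jammer always send forged packets on a fixed set $A$ of $k$ channels. Then $\mathbb E N_T$ is at most the receiver's expected regret for the gains that reward every valid packet.

*Proof:* Let $\theta=k_s/n$ and $S=\sum_t\mathbb E|I_t\setminus A|$. A channel has expected gain $1-\theta$ inside $A$ and $\theta$ outside it. The expected regret is thus at least $(1-2\theta)S\ge\theta S=\mathbb EN_T$. ∎

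With these gains, the algorithm of [1] collects $O(k\sqrt{Tn\ln n})$ genuine packets in expectation, although the static optimum is linear in $T$ when $n>k$. Committing to the first key heard is no remedy, since that key may be the jammer's.

We therefore look for guarantees of the form $N_T\ge aX_T-bF_T-o(T)$. We call a pair $(a,b)\in[0,1]^2$ a *line*.

A nonempty set $\mathcal L$ of lines is *attainable* if, for all $n\ge k\ge1$, there are receivers, one for each horizon $T$, such that
$$\mathbb E[aX_T-bF_T-N_T]\le o(T)$$
uniformly over $(a,b)\in\mathcal L$, all environments and all genuine keys. Here $k_s$ and $k_j$ are unrestricted.

The set $\mathcal L$ is *admissible* if every finite sequence $(a_1,b_1),\dots,(a_q,b_q)$ of its lines, with repetitions allowed, satisfies
$$\sum_i a_i\le 1+\sum_{i\ne i'}\sqrt{b_ib_{i'}}.\tag{1}$$
Sums over $i\ne i'$ are over ordered pairs. We will show that the two notions coincide.

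## III. RELATED WORK

**Packet insertion in UFH.** Strasser et al. introduced UFH and linked fragments so that inserted packets cannot make reassembly expensive [2]. More efficient verification and coding schemes followed [3], [4]. Their receivers hop at random, so insertions do not affect where they listen. We use the adaptive model and the static benchmark of [1].

**Bandits with corrupted rewards.** Corruption of stochastic bandits was studied in [5]. Closest to our setting is the work of Yang et al. [6] on adversarial bandits. For a known corruption budget $C$, they obtain regret of order $\sqrt T+C$, up to factors depending on the number of arms and logarithms. They also show that learners unaware of the budget can be forced into linear regret. Adversarial linear bandits are treated in [7] and, with nearly minimax rates, in [8]. Ma and Zhou [9] show that a no-regret guarantee can itself be used to steer a learner, and Proposition 1 is an instance of that principle.

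The upper bounds in these works subtract a multiple of the corruption from the benchmark, so they become vacuous when the two are comparable. We determine the exact leading term in that regime and beyond it. Our model differs from theirs in two ways. Rewards carry keys, and $F$ counts all forged packets rather than only those observed. The impossibility result of [6] therefore does not apply here. Serving every candidate source when the true one may be a minority is in the spirit of list-decodable learning [10].

**Online optimization.** Our receiver follows Blackwell's approachability method [11], with an exponential potential as in [12], [13]. It uses capped exponential weights for choosing $k$ channels [14], [15] and the implicit-exploration estimator of [16]. The main new step is a rule for sharing listening time among keys. It is feasible under (1), and it leaves enough room to estimate $F$ from bandit feedback at cost $\tilde O(\sqrt{knT})$.

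The optimal value in Section V-B has the same form as the Dawson–Sankoff bound for the probability of a union [17], and rests on the same inequality for integers.

## IV. THE PROPOSED APPROACH

### A. Solution Overview

For every key, the receiver estimates the best channels for that key and the number of packets sent under other keys. For every key and every line, it keeps a *score* estimating the shortfall $aX-bF-N$. It then divides its listening time so that an exponential sum of the scores barely grows. This is possible because a packet that raises the scores of one key lowers those of all the others.

Let $P=\{u\in[0,1]^n:\sum_fu_f=k\}$. This is the convex hull of the indicator vectors of $k$-sets, so each of its points is the vector of inclusion probabilities of some random $k$-set. For $\eta>0$ and $G\in\mathbb R^n$, define
$$\Phi(G)=\max_{u\in P}\Big\{\langle u,G\rangle-\frac1\eta\sum_fu_f\ln\frac{nu_f}{k}\Big\}.$$
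The maximizer is $u_f(G)=\min\{1,\theta e^{\eta G_f}\}$, with $\theta>0$ chosen so that the coordinates sum to $k$. The sum subtracted in the definition lies in $[0,k\ln n]$ and vanishes at the uniform vector. Hence
$$\Phi(0)=0,\qquad \Phi(G)\ge\max_{|A|=k}\sum_{f\in A}G_f-\frac k\eta\ln n.\tag{2}$$

At most $nT$ keys appear on the channels, so we regard the set of keys as having exactly $nT$ elements. In the analysis, they are numbered in order of first appearance. The receiver does not need this numbering: it treats keys symmetrically, and all keys not yet received have identical counters, which it stores once with their multiplicity.

### B. An MAB-based Algorithm for UFH Under Forgery

**Algorithm 1**

*Input:* $n$, $k$, $T$, $\delta\in(0,1)$ and an admissible set $\mathcal L$.

*Initialization:* Set
$$\Lambda=\ln\frac{3n^3T^3}{\delta},\qquad \eta=\sqrt{\frac{k\Lambda}{216\,nT}},\qquad\gamma=\frac{8\eta n}{k}.$$
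If $\gamma>1/2$, listen uniformly at random throughout. Otherwise, divide $[0,1]^2$ into squares of side $1/(nT)$, and form $\mathcal L_T$ by taking one line of $\mathcal L$ from each square that $\mathcal L$ meets. Set all counters $\hat G(c,f)$, $\hat F(c)$ and $N(c)$ to zero.

*For timeslot $t=1,\dots,T$:*

1. For each key $c$ and each $(a,b)\in\mathcal L_T$, compute the score
$$Z(c,a,b)=a\,\Phi(\hat G(c,\cdot))-b\,\hat F(c)-N(c).$$
Let $\pi(c,a,b)$ be the probability distribution proportional to $e^{\eta Z(c,a,b)/k}$.
2. Let $\pi_c$ be the marginal probability of $c$, and let $a_c,b_c$ be the conditional means of $a,b$ given $c$. Put $B_c=\sum_{c'\ne c}\pi_{c'}b_{c'}/\pi_c$. Give key $c$ the share
$$\omega_c=\begin{cases}\max\{a_c-B_c,\ a_c/64\}&\text{if }B_c\le2a_c,\\0&\text{otherwise.}\end{cases}$$
3. With $u^c=u(\hat G(c,\cdot))$, set
$$v_f=\sum_c\omega_cu^c_f+\Big(1-\sum_c\omega_c\Big)\frac kn,\qquad p_f=(1-\gamma)v_f+8\eta.$$
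Listen on a random $k$-set $I_t$ with $\Pr[f\in I_t]=p_f$.
4. For each valid packet received, with key $c$ on channel $f$, add $1$ to $N(c)$, add $1/(p_f-\eta)$ to $\hat G(c,f)$, and add $1/(p_f+\eta)$ to $\hat F(c')$ for every $c'\ne c$.

The running time is polynomial in $n$ and $T$. The next lemma shows that $v\in P$. Since $8\eta=\gamma k/n$, it follows that $p\in P$, so Step 3 is well defined.

*Lemma 2:* The shares satisfy $\sum_c\omega_c\le1$.

*Proof:* We first derive two consequences of admissibility. For a set $U$ of keys, draw a line from $\pi(\cdot\mid c)$ independently for each $c\in U$, and take expectations in (1). Since the square root is concave,
$$\sum_{c\in U}a_c\le1+\sum_{c\ne c'\in U}\sqrt{b_cb_{c'}}.\tag{3}$$

Next, (1) applied to $q$ copies of one line gives $a\le1/q+(q-1)b$. Taking $q=\lceil1/\sqrt b\,\rceil$, or $q\to\infty$ if $b=0$, gives $a\le2\sqrt b$. By concavity again,
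$$a_c\le2\sqrt{b_c}.\tag{4}$$

Now let $U=\{c:a_c-B_c>a_c/64\}$, and let $V$ consist of the other keys with $\omega_c>0$. Thus $\omega_c=a_c-B_c$ on $U$ and $\omega_c=a_c/64$ on $V$.

Put $Q_c=\pi_cb_c$ and $Q=\sum_cQ_c$, and write $a_U,a_V,Q_U,Q_V$ for the corresponding sums over $U$ and $V$. For $c\in V$ we have $a_c\ge B_c/2$, so (4) gives
$$Q_c\ge\frac{\pi_ca_c^2}{4}\ge\frac{a_c\pi_cB_c}{8}=\frac{a_c(Q-Q_c)}{8}.\tag{5}$$
In particular, $Q>0$ if $V$ is nonempty.

*Case 1: $a_U^2\le1/2$.* At most one key has $Q_c>Q/2$. Every other $c\in V$ has $a_c\le16Q_c/Q$ by (5). Hence $a_V\le17$, and
$$\sum_c\omega_c\le\frac1{\sqrt2}+\frac{17}{64}<1.$$

*Case 2: $a_U^2>1/2$.* Let $H=\sum_{c\in U}1/\pi_c$. Since $Q_{c'}/\pi_c+Q_c/\pi_{c'}\ge2\sqrt{b_cb_{c'}}$,
$$\sum_{c\in U}B_c\ge\sum_{c\ne c'\in U}\sqrt{b_cb_{c'}}+Q_VH.$$
Together with (3), this gives $\sum_{c\in U}\omega_c\le1-Q_VH$.

By (5), $Q_V\ge a_VQ_U/8$. By Cauchy–Schwarz and (4),
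$$Q_UH\ge\Big(\sum_{c\in U}\sqrt{b_c}\Big)^2\ge\frac{a_U^2}{4}>\frac18.$$
Therefore $Q_VH\ge a_V/64=\sum_{c\in V}\omega_c$, as required. ∎

We also need a standard property of entropic smoothing.

*Lemma 3:* For all $G,z\in\mathbb R^n$, with $u=u(G)$,
$$\Phi(G+z)\le\Phi(G)+\frac1\eta\sum_fu_f(e^{\eta z_f}-1).$$

*Proof:* By first-order optimality of $u$, the objective defining $\Phi(G)$ has value at most $\Phi(G)-\eta^{-1}\sum_fv_f\ln(v_f/u_f)$ at any $v\in P$. The inequality $\ln y\le y-1$ gives
$$\eta v_fz_f-v_f\ln(v_f/u_f)\le u_fe^{\eta z_f}-v_f.$$
Sum over $f$, use $\sum_fv_f=\sum_fu_f$, and maximize over $v$. ∎

For the rest of the paper, let
$$R=90\sqrt{knT\ln(3n^3T^3/\delta)}.$$

*Theorem 4:* Let $\mathcal L$ be admissible. For every adaptive environment and every genuine key, with probability at least $1-\delta$, Algorithm 1 satisfies
$$N_t\ge aX_t-bF_t-R\qquad\text{for all }t\le T\text{ and all }(a,b)\in\mathcal L.$$

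*Proof:* If $\gamma>1/2$, then $R\ge648\eta nT>kT\ge X_t$ and there is nothing to prove. Assume $\gamma\le1/2$.

Let $\mathbb E_t$ denote expectation given the past and $\sigma_t$. We use
$$e^y-1\le\frac y{1-y}\quad(0\le y<1),\qquad 1-e^{-y}\ge\frac y{1+y}\quad(y\ge0).\tag{6}$$
Since $|I_t|=k$, convexity gives, for numbers $z_f$ fixed before $I_t$ is drawn,
$$\mathbb E_t\exp\Big(\frac\eta k\sum_{f\in I_t}z_f\Big)\le1+\frac1k\sum_fp_f(e^{\eta z_f}-1).\tag{7}$$
We also use Ville's inequality: a nonnegative supermartingale starting at $M_0$ ever exceeds $M_0/\epsilon$ with probability at most $\epsilon$.

*Step 1: The estimates for the genuine key.* If $\sigma_t(f)=c^*$, then by (6) the increment $\Delta$ of $\hat G(c^*,f)$ satisfies
$$\mathbb E_te^{-\eta\Delta}=1-p_f\big(1-e^{-\eta/(p_f-\eta)}\big)\le1-\eta\le e^{-\eta}.$$
So $\exp\big(\eta(G_t(c^*,f)-\hat G_t(c^*,f))\big)$ is a supermartingale for each $f$.

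Likewise, (6) gives $p_f(e^{\eta/(p_f+\eta)}-1)\le\eta$. By (7), $\exp\big(\frac\eta k(\hat F_t(c^*)-F_t)\big)$ is a supermartingale. Hence, with probability at least $1-2\delta/3$, for all $t$ and $f$,
$$\hat G_t(c^*,f)\ge G_t(c^*,f)-\frac1\eta\ln\frac{3n}\delta,\qquad \hat F_t(c^*)\le F_t+\frac k\eta\ln\frac3\delta.\tag{8}$$

*Step 2: The potential.* Let $W_t$ be the sum of $e^{\eta Z/k}$ over all keys and all lines in $\mathcal L_T$, after timeslot $t$. Then $W_0\le(nT)^3$.

By Lemma 3 and (6), the score $Z(c,a,b)$ increases in timeslot $t$ by at most $\sum_{f\in I_t}z_f(c,a,b)$, where
$$z_f(c,a,b)=\begin{cases}\dfrac{a\,u^c_f}{p_f-2\eta}-1&\text{if }\sigma_t(f)=c,\\[2mm]-\dfrac{b}{p_f+\eta}&\text{if }\sigma_t(f)\notin\{c,\bot\},\\[2mm]0&\text{if }\sigma_t(f)=\bot.\end{cases}$$
By (7), $\mathbb E_tW_t\le W_{t-1}\big(1+\frac1k\sum_fD_f\big)$, where
$$D_f=p_f\sum_{c,a,b}\pi(c,a,b)\big(e^{\eta z_f(c,a,b)}-1\big).$$

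If $\sigma_t(f)=\bot$, then $D_f=0$. Otherwise let $c=\sigma_t(f)$, $u=u_f^c$ and $r=p_f-3\eta$. Step 3 of the algorithm gives
$$r\ge(1-\gamma)\omega_cu+5\eta.\tag{9}$$
For the key $c$, (6) and $e^\eta\ge1+\eta$ give
$$e^{\eta z_f}-1=e^{-\eta}\big(e^{\eta au/(p_f-2\eta)}-e^\eta\big)\le\eta e^{-\eta}\Big(\frac{au}r-1\Big).$$
For every other key, (6) and $b\le1$ give
$$e^{\eta z_f}-1\le-\frac{\eta b}{p_f+2\eta}=-\frac{\eta b}{r+5\eta}.$$
Averaging under $\pi$, and writing $y_+=\max\{y,0\}$, we obtain
$$D_f\le\frac{\eta\pi_cp_f}{p_f+2\eta}\Big[(a_cu-r)_+\Big(1+\frac{5\eta}r\Big)-B_c\Big].\tag{10}$$

If $B_c>2a_c$, the bracket in (10) is negative, because $r\ge5\eta$.

If $B_c\le2a_c$, then $\omega_c\ge a_c-B_c$, so (9) gives
$$(a_cu-r)_+\le B_c+\gamma u.$$
Also $\omega_c\ge a_c/64$, so (9) gives $r\ge a_cu/128$ and
$$(a_cu-r)_+\cdot\frac{5\eta}r\le640\eta.$$

In both cases, $D_f\le\eta\pi_c(\gamma u^c_f+640\eta)$. Since $\sum_c\pi_c\sum_fu_f^c=k$,
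$$\sum_fD_f\le\eta(\gamma k+640\eta n)=648\eta^2n.$$
Thus $W_te^{-648\eta^2nt/k}$ is a supermartingale. With probability at least $1-\delta/3$, every score at every time $t\le T$ satisfies
$$Z\le\frac{k\Lambda}\eta+648\eta nT.\tag{11}$$

*Step 3: Conclusion.* If $c^*$ never appears, then $X_t=0$ and the claim is trivial. Otherwise, (2), (8) and (11) give, for $(a,b)\in\mathcal L_T$,
$$aX_t-bF_t-N_t\le\frac k\eta\Big(\Lambda+\ln\frac{3n^2}\delta+\ln\frac3\delta\Big)+648\eta nT.$$
The right side is at most
$$\frac{3k\Lambda}\eta+648\eta nT=6\sqrt{216\,knT\Lambda}<89\sqrt{knT\Lambda}.$$
Passing from $\mathcal L_T$ to $\mathcal L$ costs at most $(X_t+F_t)/(nT)\le1\le\sqrt{knT\Lambda}$. ∎

## V. PERFORMANCE ANALYSIS

### A. The Attainable Guarantees

*Theorem 5:* A set of lines is attainable if and only if it is admissible.

*Proof:* If it is admissible, Theorem 4 with $\delta=1/T$ bounds the expected shortfall by $R+k=o(T)$.

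Conversely, suppose that $(a_1,b_1),\dots,(a_q,b_q)$ violate (1). Put $x_i=\max\{\sqrt{b_i},\epsilon\}$, with $\epsilon\in(0,1)$ small enough that
$$\Delta=\sum_ia_i-1-\sum_{i\ne i'}x_ix_{i'}>0.$$
Take $n\ge qk$ and disjoint blocks $A_1,\dots,A_q$ of $k$ channels. Independently in each timeslot, block $A_i$ is filled with packets of key $i$ with probability $x_i$, and is empty otherwise. For every receiver,
$$\mathbb EX_T(i)=x_ikT,\qquad \mathbb EF_T(i)=kT\sum_{i'\ne i}x_{i'},\qquad \mathbb EN_T(i)=x_i\sum_t\mathbb E|I_t\cap A_i|.$$
Since $b_i/x_i\le x_i$ and $\sum_i|I_t\cap A_i|\le k$,
$$\sum_i\frac1{x_i}\,\mathbb E\big[a_iX_T(i)-b_iF_T(i)-N_T(i)\big]\ge\Delta kT.$$
So some key has expected shortfall $\Omega(T)$. The receiver's observations do not depend on which key is genuine, and we may declare that key to be $c^*$. ∎

### B. With a Known Forgery Level

For $X>0$, define
$$\psi(X,F)=\max_{m\in\{1,2,\dots\}}\frac{2mX-F}{m(m+1)},$$
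and put $\psi(0,F)=0$. Term $m$ minus term $m+1$ has the sign of $mX-F$. The maximum is therefore attained at any $m$ with $(m-1)X\le F\le mX$. As a function of $F$, $\psi$ interpolates linearly between the values $X/m$ at $F=(m-1)X$.

*Theorem 6:* Let $0<X\le kT$, $F\ge0$ and $m=\max\{1,\lceil F/X\rceil\}$.

(a) The single line $\big(\frac2{m+1},\frac1{m(m+1)}\big)$ is admissible. With this line, in every environment with $X_T\ge X$ and $F_T\le F$, Algorithm 1 obtains $N_T\ge\psi(X,F)-R$ with probability at least $1-\delta$.

(b) Suppose that $X$ and $F$ are multiples of $k$, and that $n\ge(m+1)k$, $k_s\ge k$ and $k_j\ge mk$. There is a random choice of oblivious environment and genuine key, always with $X_T=X$ and $F_T=F$, for which every receiver has
$$\mathbb EN_T\le\psi(X,F)\qquad\text{and}\qquad\Pr[N_T\le\psi(X,F)]\ge\frac1{m(m+1)}.$$

*Proof:* (a) For $q$ copies of the line, (1) reads $2qm\le m(m+1)+q(q-1)$. This is $(q-m)(q-m-1)\ge0$, which holds for all integers $q$. Now apply Theorem 4.

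(b) Take $m+1$ keys, each with its own block of $k$ channels. Draw an ordered pair $(c^*,d)$ of distinct keys uniformly at random. Put
$$T_1=\frac{F-(m-1)X}k,\qquad T_2=\frac{mX-F}k.$$
For $T_1$ timeslots, every key fills its block. For the next $T_2$ timeslots, every key except $d$ fills its block. Afterwards all channels are empty. Then
$$X_T=k(T_1+T_2)=X,\qquad F_T=k\big(mT_1+(m-1)T_2\big)=F.$$

Fix the receiver's randomness. Its choices in the first phase do not depend on $(c^*,d)$. Its choices in the second phase depend only on $d$, given which $c^*$ is uniform among $m$ keys. The average of $N_T$ over the $m(m+1)$ pairs is therefore at most
$$\frac{kT_1}{m+1}+\frac{kT_2}m=\frac{2mX-F}{m(m+1)}=\psi(X,F).$$
At least one pair gives a value no larger than the average. Averaging over the receiver's randomness proves both claims. ∎

Some condition on $n$ is needed in (b), because uniform listening collects a fraction $k/n$ of the genuine packets in expectation, whatever the value of $F$.

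### C. With an Unknown Forgery Level

We interpret $X^2/(X+F)$ as zero when $X=0$.

*Theorem 7:* The set $\mathcal S=\{(2w-w^2,w^2):0\le w\le1\}$ is admissible. With $\mathcal L=\mathcal S$, in every adaptive environment and with probability at least $1-\delta$, Algorithm 1 satisfies
$$N_t\ge\frac{X_t^2}{X_t+F_t}-R\qquad\text{for all }t\le T.\tag{12}$$
The leading term is at least $\frac89\psi(X_t,F_t)$, and equals $\psi(X_t,F_t)$ when $F_t/X_t$ is an integer. No line that improves this leading term at any point is attainable together with $\mathcal S$.

*Proof:* For $s=\sum_iw_i$,
$$\sum_i(2w_i-w_i^2)-\sum_{i\ne i'}w_iw_{i'}=2s-s^2\le1.$$
So $\mathcal S$ is admissible. Theorem 4 with $w=X_t/(X_t+F_t)$ gives (12).

Put $y=1+F/X$. The ratio of term $m$ of $\psi$ to $X^2/(X+F)$ is
$$\frac{y(2m+1-y)}{m(m+1)}\le\frac{(2m+1)^2}{4m(m+1)}\le\frac98.$$
When $y$ is an integer, term $m=y$ is maximal and the ratio is 1.

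Finally, suppose that $\mathcal S\cup\{(a,b)\}$ is attainable, and hence admissible. Apply (1) to $(a,b)$ and the line of $\mathcal S$ with $w=1-\sqrt b$. This gives $a\le2\sqrt b-b$, so $(a,b)$ is dominated by the line of $\mathcal S$ with $w=\sqrt b$. ∎

For unrestricted $k_s$, the error term in (12) is optimal up to a logarithmic factor, already when $F=0$. Indeed, if $n/k\ge8$ is an integer and $T\ge\max\{k,n/k\}$, every algorithm that plays $k$ of $n$ arms has expected regret at least $\sqrt{knT}/(16\sqrt2)$ on some instance with Bernoulli gains [18, Theorem 2].

The factor $8/9$ can be improved by giving up exactness at integer ratios. Theorem 5 determines by how much.

*Theorem 8:* Let $\alpha^*$ be the largest $\alpha\le1$ such that, for all $n$ and $k$, there are receivers with
$$\mathbb EN_T\ge\alpha\,\mathbb E\psi(X_T,F_T)-o(T)$$
uniformly over environments and genuine keys. Put
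$$s_m=\frac1{\sqrt{m(m+1)}},\qquad e_m=\Big(\frac1{\sqrt m}-\frac1{\sqrt{m+1}}\Big)^2.$$
Then
$$\frac1{\alpha^*}=1+\sup\Big\{\sum_ie_{m_i}-\Big(1-\sum_is_{m_i}\Big)^2\Big\},$$
where the supremum is over finite sequences of positive integers. In particular, $0.9157<\alpha^*<0.9160$.

*Proof:* The required guarantee implies that the lines $\alpha\big(\frac2{m+1},s_m^2\big)$, $m\ge1$, are attainable. Conversely, if these lines are admissible, Theorem 4 attains all of them on one event, and so gives the guarantee. Condition (1) for these lines reads
$$\alpha\Big[\sum_i\Big(\frac2{m_i+1}+s_{m_i}^2\Big)-\Big(\sum_is_{m_i}\Big)^2\Big]\le1.$$
Since $\frac2{m+1}+s_m^2=2s_m+e_m$, the formula follows.

Let $D$ be the expression in braces and let $s=\sum_is_{m_i}$. The sequence $(1,3)$ gives $D>0.09175$.

For the upper bound, note that $e_m/s_m=\sqrt{4+s_m^2}-2$ decreases in $m$. It is below $0.1214$, $0.0413$ and $0.02073$ for $m=1,2,3$ respectively. We use $\rho y-(y-y_0)^2\le\rho y_0+\rho^2/4$ and distinguish four cases.

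- If 1 does not occur, then $D\le0.0413s-(s-1)^2<0.042$.
- If 1 occurs at least twice, then $s\ge\sqrt2$, and $D\le0.1214s-(s-1)^2<0.001$.
- If 1 occurs once and 2 occurs, put $y=s-s_1\ge1/\sqrt6$ and $y_0=1-1/\sqrt2$. Then $D\le e_1+0.0413y-(y-y_0)^2<0.09$.
- If 1 occurs once and 2 does not, then with the same definitions of $y$ and $y_0$, $D\le e_1+0.02073y-(y-y_0)^2<0.092$.

Thus $1.09175<1/\alpha^*\le1.092$. ∎

### D. Message Delivery With Erasure Codes

Assume an ideal erasure code: the sender never repeats a coded fragment, and a message is reconstructed exactly when $l$ packets with its key have been collected. At that point, and no earlier, the receiver may run an application-layer check that reveals whether the key is genuine. The message is delivered by timeslot $T$ if $N_T\ge l$.

*Theorem 9:* Let $X$, $F$ and $m$ be as in Theorem 6.

(a) If $l\le\psi(X,F)-R$, the receiver of Theorem 6(a) delivers the message by timeslot $T$ with probability at least $1-\delta$, in every environment with $X_T\ge X$ and $F_T\le F$.

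(b) If $l>\psi(X,F)$ and the hypotheses of Theorem 6(b) hold, every receiver fails in some such environment with probability at least $1/(m(m+1))$. This holds even if it uses the application-layer checks.

(c) Fix $n$, $k$, $k_j$ and $x\in(0,k]$, and let $l\to\infty$. There is a horizon
$$T=\Big(1+\frac{k_j}x+o(1)\Big)\frac lx$$
for which the receiver of Theorem 7 delivers the message with probability at least $1-1/l$, in every environment with $X_T\ge xT$. The factor $1+k_j/x$ cannot be lowered when $x=k\le k_s$, $k_j$ is a positive multiple of $k$, and $n\ge k+k_j$.

*Proof:* Part (a) is immediate from Theorem 6(a).

For (b), consider the receiver's run when every check is answered "forged". That run does not use the identity of $c^*$, so Theorem 6(b) applies to it. The true run agrees with it until the $l$-th genuine packet is collected. Hence the true run fails whenever the modified run has $N_T<l$.

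For (c), the function $X^2/(X+F)$ increases in $X$ and decreases in $F$. So (12) gives
$$N_T\ge\frac{x^2T}{x+k_j}-R.$$
For $\delta=1/l$ and $T=O(l)$ we have $R=O(\sqrt{l\ln l})=o(l)$, which gives the stated horizon.

For the last claim, write $k_j=mk$ and apply (b) with $X=kT$ and $F=mkT$. Then $\psi(X,F)=kT/(m+1)$, which is less than $l$ whenever $T<(m+1)l/k$. ∎

**Discussion.** If the best fixed channels carry genuine packets at a steady rate $x$, the static optimum needs about $l/x$ timeslots. Part (c) therefore replaces the static approximation factor close to 1 sought in [1] by $1+k_j/x$. The upper bounds never use the application-layer checks, and part (b) shows that the checks do not improve the worst-case leading term. If packets can be authenticated individually, forgeries can be treated as noise, and (12) applies with $F=0$.

## VI. NUMERICAL RESULTS

Table II evaluates the leading terms proved above. It is not a simulation. For comparison, a no-regret learner that rewards every valid packet collects at least $X-o(T)$ valid packets, of which at most $F$ are forged. This gives the first row.

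**TABLE II. Guaranteed fraction of the static optimum**

| $F/X$ | 0 | 0.5 | 1 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|---|
| From a regret bound alone | 1 | 0.500 | 0 | 0 | 0 | 0 |
| Theorem 7, ratio unknown | 1 | 0.667 | 0.500 | 0.400 | 0.333 | 0.200 |
| Theorem 6, ratio known | 1 | 0.750 | 0.500 | 0.417 | 0.333 | 0.200 |

## VII. CONCLUSION

An adaptive UFH receiver that learns from self-signed packets can be trained by the jammer. We showed that it can still secure $X^2/(X+F)$ genuine packets, up to a term of essentially the same order as ordinary bandit regret, without identifying the sender or knowing the amount of forgery. Given enough channels and radios, we also determined the optimum for a known forgery level, all jointly attainable linear guarantees, and the resulting delivery threshold. The exact trade-off for a fixed small number of channels, or for arbitrary limits on transmitting radios, remains open.

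## REFERENCES

[1] Q. Wang, P. Xu, K. Ren, and X.-Y. Li, "Delay-bounded adaptive UFH-based anti-jamming wireless communication," in *Proc. IEEE INFOCOM*, 2011.

[2] M. Strasser, C. Pöpper, S. Čapkun, and M. Čagalj, "Jamming-resistant key establishment using uncoordinated frequency hopping," in *Proc. IEEE Symp. Security and Privacy*, 2008.

[3] M. Strasser, C. Pöpper, and S. Čapkun, "Efficient uncoordinated FHSS anti-jamming communication," in *Proc. ACM MobiHoc*, 2009.

[4] D. Slater, P. Tague, R. Poovendran, and B. J. Matt, "A coding-theoretic approach for efficient message verification over insecure channels," in *Proc. ACM WiSec*, 2009.

[5] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," in *Proc. ACM STOC*, 2018.

[6] L. Yang, M. H. Hajiesmaili, M. S. Talebi, J. C. S. Lui, and W. S. Wong, "Adversarial bandits with corruptions: Regret lower bound and no-regret algorithm," in *Proc. NeurIPS*, 2020.

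[7] H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei, "Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification," arXiv:2410.07533, 2024.

[8] Q. Di and Q. Gu, "Nearly minimax optimal regret for adversarial linear bandits with strong corruptions," arXiv:2610.38243, 2026.

[9] Y. Ma and Z. Zhou, "Adversarial attacks on adversarial bandits," in *Proc. ICLR*, 2023.

[10] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. ACM STOC*, 2017.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[12] N. Cesa-Bianchi and G. Lugosi, "Potential-based algorithms in on-line prediction and game theory," *Machine Learning*, vol. 51, 2003.

[13] D. Lee, G. Noarov, M. Pai, and A. Roth, "Online minimax multiobjective optimization: Multicalibeating and other applications," arXiv:2108.03837, 2021.

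[14] M. K. Warmuth and D. Kuzmin, "Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension," *J. Mach. Learn. Res.*, vol. 9, 2008.

[15] T. Uchiya, A. Nakamura, and M. Kudo, "Algorithms for adversarial bandit problems with multiple plays," in *Proc. ALT*, 2010.

[16] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," in *Proc. NIPS*, 2015.

[17] D. A. Dawson and D. Sankoff, "An inequality for probabilities," *Proc. Amer. Math. Soc.*, vol. 18, 1967.

[18] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," in *Proc. NeurIPS*, 2018.
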